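\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label={\upshape(\roman*)},leftmargin=*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\err}{\varepsilon_{\lambda,\tau}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[TUSLA along arbitrary data streams]{Sharp estimates for TUSLA along arbitrary data streams with applications to deep ReLU networks}
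\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non-convex optimization, taming, dependent data, discrepancy, discontinuous stochastic gradient, ReLU networks}

\begin{abstract}
Lim, Neufeld, Sabanis and Zhang proved that the tamed unadjusted stochastic Langevin algorithm (TUSLA) with stepsize $\lambda$ has Wasserstein-1 bias $O(\sqrt\lambda)$ when the data are i.i.d.\ and the stochastic gradient is continuous in average. We determine its error conditionally on the data, without any independence, stationarity or mixing assumption. The stochastic gradient need only be measurable and satisfy growth and dissipativity bounds. Up to a logarithmic factor and an additive $O(\sqrt\lambda)$, the long-run error in weighted total variation is equivalent to an explicit discrepancy of the stream, and TUSLA is consistent if and only if the stream satisfies a Weyl-type criterion. For i.i.d., reshuffled or weakly correlated data the error has exact order $\sqrt\lambda$. This contains the earlier theorem and raises the order in its excess risk bound from $1/4$ to $1/2$. The results cover regularized ReLU networks of any depth trained on a finite data set. For these, with lighter taming, every ordering by epochs has error $O(\lambda\log(1/\lambda))$, whereas the conditional error under sampling with replacement remains of order $\sqrt\lambda$.
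\end{abstract}
\maketitle

\section{Introduction}
We study the minimization of a non-convex function $u:\R^d\to\R$ whose gradient $h$ is accessible only through estimates $H(\theta,X_1),H(\theta,X_2),\dots$ computed from a stream of data. For large $\beta>0$ the measure $\pi_\beta\propto e^{-\beta u}$ puts most of its mass near the minimizers, so an approximate sample $\hat\theta$ from $\pi_\beta$ has small expected excess risk $\E[u(\hat\theta)]-\inf u$, see \cite{RRT}. Stochastic gradient Langevin dynamics (SGLD) \cite{WT} is the usual way to produce such a sample. Being an Euler scheme, it can diverge when $H$ grows super-linearly \cite{HJK}. The tamed unadjusted stochastic Langevin algorithm (TUSLA) of Lovas, Lytras, R\'asonyi and Sabanis \cite{LLRS} avoids this by dividing $H$ by $1+\sqrt\lambda|\theta|^{2r}$, where $\lambda$ is the stepsize.

Lim, Neufeld, Sabanis and Zhang \cite[Theorem 2.9]{LNSZ} extended the analysis of TUSLA to discontinuous $H$. They showed that its iterates satisfy
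\begin{equation}\label{old}
W_1(\mathcal L(\theta_n),\pi_\beta)\le C_1e^{-C_0\lambda n}\big(\E[|\theta_0|^{4(2r+1)}]+1\big)+C_2\sqrt\lambda,
\end{equation}
and obtained order $1/4$ for $W_2$ and for the excess risk. They assume i.i.d.\ data, convexity at infinity, and a continuity in average condition going back to \cite{CKRS}, which makes $h$ locally Lipschitz. A related algorithm is treated in the same setting in \cite{LNSZ2}.

Subsequent work has mostly improved the order for independent data. First-order bounds for SGLD with Lipschitz gradients are proved in \cite{LW,PW}. Zhou and Chen \cite{ZC} point out that the denominator of TUSLA perturbs the drift by $O(\sqrt\lambda)$. With a denominator of scale $\lambda$ they obtain order one in $W_1$ and $W_2$, for i.i.d.\ data and a $C^2$ mean drift. Discontinuous super-linear $h$ is allowed by Lytras, Makras and Sabanis \cite{LMS}, who obtain order $1/4$ in $W_2$ for exact subgradients of a semi-convex potential which is strongly convex at infinity. On a finite horizon, Bencheikh and Jourdain \cite{BJ} prove order $1/2$ in total variation for the Euler scheme with bounded measurable drift, and order one up to a logarithm under a condition on its divergence.

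For dependent data, Chau et al.\ \cite{CMRSZ} prove the analogue of \eqref{old} for SGLD with Lipschitz $H$ and conditionally $L$-mixing streams. Shaw and Whalley \cite{SW} analyse random reshuffling for smooth strongly convex potentials. In \cite{LR,RT}, SGLD with stationary data is viewed as a Markov chain in a random environment and is shown to converge to a limit law at fixed stepsize.

These error bounds do not cover the most common use of the algorithm, in which a ReLU network is trained by repeated passes through a finite data set. There the stream is dependent, or even deterministic, and $h$ is discontinuous. The objective need not be semi-convex either: the loss $(1-w\max\{0,v\})^2$ has a concave kink at $v=0$ when $w>0$. Moreover, \eqref{old} concerns a law averaged over all streams, whereas a user typically has only one.

We therefore study the law $\mu_n$ of $\theta_n$ \emph{given the stream}. Theorem~\ref{main} bounds its weighted total variation distance from $\pi_\beta$ in terms of a discrepancy $D_n$, an explicit weighted sum of the errors $H(\cdot,X_k)-h$ which does not involve the iterates. Theorem~\ref{two} gives a converse, and Theorem~\ref{weyl} identifies the streams along which TUSLA is consistent. To our knowledge no such characterization was available, even for smooth potentials. Corollary~\ref{cor} improves \eqref{old} directly: the same bound holds in a stronger distance and conditionally on the data, without continuity in average, convexity at infinity or independence, and with two moments in place of $4(2r+1)$. Theorem~\ref{risk} gives order $1/2$ for the excess risk. Section~\ref{app} treats long-memory streams and deep networks. The proofs are in Sections~\ref{po} and~\ref{appproof} and the appendix.

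The idea of the proof is to absorb the one-step errors into a corrector which solves a damped heat equation. What remains is controlled by a gradient estimate for the algorithm itself, valid whatever the order of the data. Correctors are a classical device in stochastic approximation \cite{BMP}, and conditioning on the data is used in \cite{CMRSZ,LR}. We take the expansion around the heat kernel from \cite{BJ} and the contraction argument from Hairer and Mattingly \cite{HM}.

We use the following notation. For $s\ge0$ let $V_s(\theta):=(1+|\theta|^2)^{s/2}$. For a signed or vector measure $\nu$ on $\R^d$ let $\|\nu\|_s:=\int V_s\,\rmd|\nu|$, so that $\|\cdot\|_0$ is the total variation norm. Measures are identified with their Lebesgue densities, and $\nu(f):=\int f\,\rmd\nu$. Let $\varphi_t$ be the density of $N(0,2t\beta^{-1}I_d)$, and write $\nu S_t:=\nu*\varphi_t$ and $\nu S_0:=\nu$. We put $t_j:=\lambda j$. The law of $Z$ is $\mathcal L(Z)$. By \cite[Theorem 6.15]{V}, the Wasserstein distances between probability measures satisfy
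\begin{equation}\label{wass}
W_1(\mu,\nu)\le\|\mu-\nu\|_1,\qquad W_2^2(\mu,\nu)\le2\|\mu-\nu\|_2 .
\end{equation}

\section{Assumptions and main results}
Let $(X_n)_{n\ge1}$ take values in a Borel subset $\mathcal X$ of a Euclidean space and be adapted to a filtration $(\cG_n)_{n\ge0}$. Let $(\xi_n)_{n\ge1}$ be independent standard Gaussian vectors in $\R^d$. As in \cite{LNSZ}, the initial value $\theta_0$, the sequence $(\xi_n)$ and $\cG_\infty$ are independent. For a Borel function $H:\R^d\times\mathcal X\to\R^d$ and $r,\beta>0$, consider
\begin{equation}\label{alg}
\theta_{n+1}=\theta_n-\lambda\frac{H(\theta_n,X_{n+1})}{1+\tau|\theta_n|^{2r}}+\sqrt{2\lambda\beta^{-1}}\,\xi_{n+1},\qquad \mu_n:=\mathcal L(\theta_n\mid\cG_\infty).
\end{equation}
TUSLA is the case $\tau=\sqrt\lambda$. Other values of $\tau$ require no extra work, so we allow them.

\subsection{Assumptions}
Fix $p\ge2$ and $a,b,K>0$, and put $\ell:=2r+1$. The first two assumptions are in force throughout the paper.

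\begin{assumption}\label{A1}
The function $u$ is locally Lipschitz, and its gradient $h$ satisfies, almost everywhere,
\[
|h(\theta)|\le KV_\ell(\theta),\qquad\langle\theta,h(\theta)\rangle\ge a|\theta|^{2r+2}-b .
\]
\end{assumption}
In particular $a\le K$. Integration along almost every ray and continuity give
\begin{equation}\label{tails}
c|\theta|^{2r+2}-C\le u(\theta)-u(0),\qquad|u(\theta)-u(0)|\le KV_{2r+2}(\theta).
\end{equation}
Hence the probability density $\pi_\beta\propto e^{-\beta u}$ is at most $Ce^{-c|\theta|^2}$.

\begin{assumption}\label{A2}
We have $\E[V_p(\theta_0)]<\infty$. For each $n\ge0$, the regular conditional law $\mathsf P_n$ of $X_{n+1}$ given $\cG_n$ almost surely satisfies, for all $\theta\in\R^d$,
\[
\int|H(\theta,x)|^p\,\mathsf P_n(\rmd x)\le K^pV_{p\ell}(\theta),\qquad\int\langle\theta,H(\theta,x)\rangle\,\mathsf P_n(\rmd x)\ge a|\theta|^{2r+2}-b .
\]
\end{assumption}

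\begin{remark}\label{pathrem}
Assumption~\ref{A2} is a stability condition and does not relate $H$ to $h$. Suppose that
\begin{equation}\label{path}
|H(\theta,x)|\le KV_\ell(\theta),\qquad\langle\theta,H(\theta,x)\rangle\ge a|\theta|^{2r+2}-b\qquad\text{for all }\theta\in\R^d,\ x\in\mathcal X,
\end{equation}
as is typical of regularized problems with bounded data. Then the bounds in Assumption~\ref{A2} hold for every stream, deterministic ones included, and Theorem~\ref{main} applies to each realization separately.
\end{remark}

The next assumption is used only to evaluate the discrepancy.

\begin{assumption}\label{A3}
The $X_n$ are identically distributed and $\E[H(\cdot,X_1)]=h$ almost everywhere. There is $\Gamma\ge1$ such that, whenever $f(X_1)$ is real, centred and square integrable,
\[
\E\Big|\sum_{k=1}^nz_kf(X_k)\Big|^2\le\Gamma\,\E[f(X_1)^2]\sum_{k=1}^nz_k^2\qquad\text{for all }n\ge1,\ z\in\R^n.
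\]
\end{assumption}
Pairwise independent data have $\Gamma=1$. Data with summable maximal correlations $\varrho(k)$ have $\Gamma=1+2\sum_{k\ge1}\varrho(k)$. Independent uniform reshufflings of $N\ge2$ points have $\Gamma=2$, since the correlation matrix of one epoch is $(NI-\1\1^{\mathsf T})/(N-1)$.

The last assumption is of use only when $\tau\ll\sqrt\lambda$. It allows $h$ to have jumps.

\begin{assumption}\label{A4}
The first distributional derivatives of $h\pi_\beta$ are measures with finite norm $\|\cdot\|_s$ for every $s\ge0$.
\end{assumption}

\begin{remark}\label{source}
The hypotheses of \cite{LNSZ} imply all four assumptions, with $p=4\ell$ and $\Gamma=1$ for the natural filtration. Indeed, by Remarks 2.3 and 2.6 there, $|H(\theta,x)|\le C(1+|x|)^\rho V_\ell(\theta)$, where $\E|X_1|^{4\ell\rho}<\infty$; the function $h$ has a polynomially growing local Lipschitz constant; and $\langle\theta,h(\theta)\rangle\ge a_F|\theta|^{2r+2}-CV_{q+1}(\theta)$ with $a_F>0$ and $q\le2r$.
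\end{remark}

\subsection{Main results}
We always assume that
\begin{equation}\label{step}
0<\tau\le1,\qquad0<\lambda\le\lambda_*\tau,\qquad\text{where}\quad\lambda_*:=\min\Big\{1,\frac{a}{p\,4^{p+r}K^2}\Big\}.
\end{equation}
For TUSLA this means $\lambda\le\lambda_*^2$. Put $\err:=\tau+\sqrt\lambda$, which equals $2\sqrt\lambda$ for TUSLA. Under Assumption~\ref{A4}, all statements also hold with $\err:=\tau+\lambda\log(e/\lambda)$.

Unless stated otherwise, constants are positive and depend only on $d,\beta,r,p,a,b,K$, on the index of the norm, and on the norms in Assumption~\ref{A4} when it is used. They do not depend on $n$, $\lambda$, $\tau$ or the stream.

Define the \emph{discrepancy} of the stream to be the function
\begin{equation}\label{disc}
D_n:=\lambda\sum_{j=1}^ne^{-t_{j-1}}\,\nabla\cdot\big(\Xi_{n+1-j}*\varphi_{t_j}\big),\qquad\text{where}\quad\Xi_k:=\big(H(\cdot,X_k)-h\big)\pi_\beta .
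\end{equation}

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are constants $C_0,C_1,C_2$ such that, for all $\lambda,\tau$ as in \eqref{step} and all $n\ge0$,
\[
\E\|\mu_n-\pi_\beta\|_p\le C_1e^{-C_0\lambda n}\E[V_p(\theta_0)]+C_2\Big(\err+\max_{k\le n}\E\|D_k\|_{p+2\ell}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions~\ref{A1}--\ref{A3} hold and $\tau=\sqrt\lambda$. There is a constant $C_3$ such that, for $0<\lambda\le\lambda_*^2$ and $n\ge0$,
\[
W_1(\mathcal L(\theta_n),\pi_\beta)\le\E\|\mu_n-\pi_\beta\|_p\le C_1e^{-C_0\lambda n}\E[V_p(\theta_0)]+C_3\sqrt{\Gamma\lambda}.
\]
The right-hand side also bounds $\E[W_1(\mu_n,\pi_\beta)]$ and $\frac12\E[W_2^2(\mu_n,\pi_\beta)]$.
\end{corollary}

To state the converse, define the long-run error and the long-run discrepancy by
\[
\cE_s:=\limsup_{n\to\infty}\E\|\mu_n-\pi_\beta\|_s,\qquad\cD_s:=\limsup_{n\to\infty}\E\|D_n\|_s .
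\]

\begin{theorem}\label{two}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Then
\[
\cE_p\le C(\cD_{p+2\ell}+\err)\qquad\text{and, if }p\ge\ell,\qquad\cD_{p-\ell}\le C(\cE_p+\err).
\]
The index of $\cD$ matters only up to a logarithm: $\cD_0\le\cD_s\le C\cD_0\log^s(e+1/\cD_0)$ for all $s\ge0$, the last expression being zero if $\cD_0=0$.
\end{theorem}

Condition (c) below is an analogue of Weyl's criterion for well-distributed sequences. For a test function $\phi$ put
\[
\Xi_j(\phi):=\int\langle\Xi_j,\nabla\phi\rangle\,\rmd\theta,\qquad A_m(\phi):=\sup_{k\ge0}\E\Big|\frac1m\sum_{j=k+1}^{k+m}\Xi_j(\phi)\Big|.
\]

\begin{theorem}\label{weyl}
Let Assumptions~\ref{A1} and~\ref{A2} hold and $\tau=\sqrt\lambda$. The following are equivalent:
\begin{enumerate}[label={\upshape(\alph*)}]
\item $\cE_p\to0$ as $\lambda\to0$;
\item $\cE_0\to0$ as $\lambda\to0$;
\item $A_m(\phi)\to0$ as $m\to\infty$, for every $\phi\in C_c^\infty(\R^d)$.
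\end{enumerate}
Moreover, if $\E[H(\cdot,X_n)]=h$ almost everywhere for every $n$, then $\liminf_{\lambda\to0}\cE_0/\sqrt\lambda>0$.
\end{theorem}
By the mean ergodic theorem, (c) holds for every unbiased stationary ergodic stream. The last assertion shows that the order of $\E\|\mu_n-\pi_\beta\|_p$ in Corollary~\ref{cor} is exact for every problem to which the corollary applies.

\begin{theorem}\label{risk}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $p\ge2r+2$, and let $\beta\ge1$. There is a constant $C_4$, independent of $\beta$, such that
\[
\E[u(\theta_n)]-\inf u\le K\,\E\|\mu_n-\pi_\beta\|_p+\frac{d\log\beta+C_4}{\beta}.
\]
In particular, under Assumption~\ref{A3}, TUSLA satisfies
\[
\E[u(\theta_n)]-\inf u\le KC_1e^{-C_0\lambda n}\E[V_p(\theta_0)]+KC_3\sqrt{\Gamma\lambda}+\frac{d\log\beta+C_4}{\beta}.
\]
\end{theorem}

\begin{remark}
By Remark~\ref{source}, Corollary~\ref{cor} contains \eqref{old} up to the values of the constants. If a stepsize allowed in \cite{LNSZ} exceeds $\lambda_*^2$, our bound follows for it from the moment estimate \cite[Lemma 4.2]{LNSZ} after a change of constants. We do not improve the $W_2$ order $1/4$ of TUSLA, and we do not track the dependence of the constants on $d$ and $\beta$. Streams chosen in reaction to the iterates are excluded by the independence of $\cG_\infty$ and $(\xi_n)$, and unbounded dependent data are covered only when the conditional bounds of Assumption~\ref{A2} hold.
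\end{remark}

\section{Applications}\label{app}
We first bound the discrepancy by partial sums, then apply the results to deep networks, and finally show that every order below $1/2$ occurs.

\subsection{Streams with long memory}
\begin{proposition}\label{partial}
Let $s\ge0$ and let $(M_m)$ be a nondecreasing sequence with $\E\|\sum_{j=k+1}^{k+m}\Xi_j\|_s\le M_m$ for all $k\ge0$ and $m\ge1$. Then
\[
\sup_n\E\|D_n\|_s\le C\sqrt\lambda\sum_{m\ge1}m^{-3/2}e^{-\lambda m/2}M_m .
\]
\end{proposition}
Thus if $M_m=O(m^{1-\alpha})$ for $s=p+2\ell$ and some $\alpha\in(0,1/2)$, then TUSLA has $\cE_p=O(\lambda^\alpha)$. By the Cauchy--Schwarz inequality, this applies to streams with non-summable covariances satisfying
\[
\big|\E\langle H(\theta,X_j)-h(\theta),H(\theta,X_k)-h(\theta)\rangle\big|\le CV_{2\ell}(\theta)(1+|j-k|)^{-2\alpha}.
\]

\subsection{Deep ReLU networks on a finite data set}
Let $\sigma(v):=\max\{0,v\}$ act coordinatewise, and let
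\[
\mathfrak N(\theta,z):=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1z+b_1)\cdots+b_{L-1}\big)+b_L,
\]
where $\theta$ consists of all weights and biases. Given data $x_i=(y_i,z_i)$, $1\le i\le N$, and $\eta>0$, put
\[
U(\theta,x_i):=|y_i-\mathfrak N(\theta,z_i)|^2+\frac{\eta}{2r+2}|\theta|^{2r+2},\qquad u:=\frac1N\sum_{i=1}^NU(\cdot,x_i).
\]
Let $H(\cdot,x_i)$ be the gradient of $U(\cdot,x_i)$ computed by backpropagation with $\sigma':=\1_{[0,\infty)}$. An \emph{ordering by epochs} is a sequence in which each block $(X_{kN+1},\dots,X_{kN+N})$ is a permutation of the data.

\begin{proposition}\label{relu}
Let $r>L-1$ and $\E[V_p(\theta_0)]<\infty$. Then \eqref{path} and Assumptions~\ref{A1}, \ref{A2} and~\ref{A4} hold. Write $I_n:=C_1e^{-C_0\lambda n}\E[V_p(\theta_0)]$.
\begin{enumerate}
\item If $\tau=\sqrt\lambda$ and the data are sampled uniformly with replacement or by random reshuffling, then $\E\|\mu_n-\pi_\beta\|_p\le I_n+C\sqrt\lambda$.
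\item If $\tau=\sqrt\lambda$, then $\|\mu_n-\pi_\beta\|_p\le I_n+C\sqrt{N\lambda}$ for every ordering by epochs.
\item If $\tau=\lambda/\lambda_*$, then $\|\mu_n-\pi_\beta\|_p\le I_n+CN\lambda\log(e/\lambda)$ for every ordering by epochs.
\item If $\tau=\lambda/\lambda_*$ and the data are sampled uniformly with replacement, then $\liminf_{\lambda\to0}\cE_0/\sqrt\lambda>0$, unless all the $H(\cdot,x_i)$ coincide almost everywhere.
\end{enumerate}
The constants in {\upshape(i)--(iii)} depend on the data only through $\max_i|x_i|$.
\end{proposition}
Taming of scale $\lambda$ is the choice made in \cite{ZC}. Parts (iii) and (iv) show that, conditionally on the data, its benefit depends on the order in which the data are read.

\subsection{Artificial example}
\begin{proposition}\label{art}
Let $d=r=1$, $u(\theta)=\theta^4/4-\theta^2/2$, $H(\theta,x)=\theta^3-\theta+x$ and $\theta_0=0$. For $\alpha\in(0,1/2)$, take the deterministic stream $X_n:=\sum_{i\ge0}2^{-\alpha i}\cos(2^{-i}n)$. Then TUSLA satisfies $c\lambda^\alpha\le\cE_0\le\cE_p\le C\lambda^\alpha$ for all small $\lambda$, with constants depending also on $\alpha$.
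\end{proposition}

\section{Proof overview of the main results}\label{po}
This section introduces the corrector, states the estimates we need and deduces the main results. The estimates are proved in Appendix~\ref{aux}. We write $\pi:=\pi_\beta$ and $\E_k:=\E[\,\cdot\mid\cG_k]$. Let $T$ be the least integer with $T\ge1/\lambda$, so that $1\le t_T\le2$.

\subsection{Auxiliary processes}
Define the tamed drift and its truncation by
\[
B_k(\theta):=\frac{H(\theta,X_k)}{1+\tau|\theta|^{2r}},\qquad\bar B_k:=B_k\1_{\{\lambda|B_k|\le1\}},
\]
and the random Markov kernels $Q_k$ and $\bar Q_k$ by
\[
\delta_\theta Q_k:=\delta_{\theta-\lambda B_k(\theta)}S_\lambda,\qquad\delta_\theta\bar Q_k:=\delta_{\theta-\lambda\bar B_k(\theta)}S_\lambda .
\]
Let $Q_{k,n}:=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. By independence, $\mu_0=\mathcal L(\theta_0)$ and $\mu_n=\mu_0Q_{0,n}$. The corrector is defined by
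\begin{equation}\label{rho}
\rho_0:=0,\qquad\rho_k:=e^{-\lambda}\rho_{k-1}S_\lambda+R_k,\qquad R_k:=\pi\bar Q_k-\pi .
\end{equation}
Each $\rho_k$ is $\cG_k$-measurable and has total mass zero.

By a $\cG_k$-measurable measure we mean a deterministic measure or one with a $\cG_k\otimes\mathcal B(\R^d)$-measurable density. By Fubini's theorem, a conditional bound valid almost surely for each fixed starting point can be integrated against such a measure.

\subsection{Preliminary estimates}
Since $V_s(y+z)\le2^{s/2}V_s(y)V_s(z)$, scaling gives, for any derivative $\partial^i$ of order $0\le i\le3$,
\begin{equation}\label{heat}
\|\nu*g\|_s\le C\|\nu\|_s\|g\|_s,\qquad\|\partial^i\varphi_t\|_s\le Ct^{-i/2}(1+t)^{s/2}.
\end{equation}
By Taylor's formula it follows that, for $|z|\le1$,
\begin{align}
\|(\delta_{y+z}-\delta_y)S_t\|_s&\le C|z|\,t^{-1/2}(1+t)^{s/2}V_s(y),\label{shift1}\\
\|(\delta_{y+z}-\delta_y)S_t+\langle z,\nabla\varphi_t(\cdot-y)\rangle\|_s&\le C|z|^2t^{-1}(1+t)^{s/2}V_s(y).\label{shift2}
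\end{align}

The first two lemmas give stability and forgetting of the initial condition.

\begin{lemma}\label{drift}
There are constants $c_0,M,C$ such that, for all $k,m\ge0$, $0\le s\le p$ and $i\in\{1,2\}$,
\begin{align}
\E_k[Q_{k,k+m}V_p(\theta)]&\le e^{-c_0t_m}V_p(\theta)+M,\label{lyap}\\
\E_k\|\delta_\theta(Q_{k+1}-\bar Q_{k+1})\|_s&\le C\lambda^iV_{s+i\ell}(\theta).\label{trunc}
\end{align}
\end{lemma}

\begin{lemma}\label{contr}
There are constants $c_1,C$ such that $\E_k\|\nu Q_{k,k+m}\|_p\le Ce^{-c_1t_m}\|\nu\|_p$ for all $k,m\ge0$ and every $\cG_k$-measurable signed measure $\nu$ of total mass zero.
\end{lemma}

The following gradient estimate takes the place of all continuity assumptions on $H$. Put $\kappa_j:=t_j^{-1/2}e^{-c_1t_j/2}$, and note that
\begin{equation}\label{kappa}
\lambda\sum_{j\ge1}\kappa_j\le C,\qquad e^{-c_1t_m}\big(1+t_{m+1}^{-1/2}\big)\le C\kappa_{m+1}.
\end{equation}

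\begin{proposition}\label{smooth}
For $0\le k<n$ and every $\cG_k$-measurable signed measure $\nu$,
\[
\E_k\|\nu(Q_{k+1}-S_\lambda)Q_{k+1,n}\|_p\le C\lambda\kappa_{n-k}\|\nu\|_{p+2\ell}.
\]
\end{proposition}

The next two lemmas compare the corrector with the discrepancy and estimate the latter.

\begin{lemma}\label{corr}
For all $s,n\ge0$ we have $\E\|\rho_n-D_n\|_s\le C\err$.
\end{lemma}

\begin{lemma}\label{Dlem}
Let $s,n\ge0$.
\begin{enumerate}
\item For all $R\ge0$ we have $\E\|D_n\|_s\le(1+R)^s\,\E\|D_n\|_0+Ce^{-cR}$. Also $\E\|D_n\|_s\le C$.
\item Under Assumption~\ref{A3}, $\E\|D_n\|_s^2\le C\Gamma\lambda$.
\end{enumerate}
\end{lemma}

Lower bounds in total variation come from testing against a single function.

\begin{lemma}\label{test}
Suppose that $\tau=\sqrt\lambda$ or that \eqref{path} holds. For each $\phi\in C_c^\infty(\R^d)$ there is a constant $C_\phi$ with
\[
\limsup_{k\to\infty}\E\Big|\frac1T\sum_{j=k+1}^{k+T}\pi\big(\langle B_j-h,\nabla\phi\rangle\big)\Big|\le C_\phi(\cE_0+\lambda).
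\]
\end{lemma}

\subsection{Proof of the main theorems}
Write $\zeta_n:=\mu_n-\pi$.

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Telescoping gives $\zeta_n=\zeta_0Q_{0,n}+\sum_{k=1}^n(\pi Q_k-\pi)Q_{k,n}$. By \eqref{rho},
\[
\pi Q_k-\pi=\pi(Q_k-\bar Q_k)+\rho_k-e^{-\lambda}\rho_{k-1}S_\lambda .
\]
Substituting and shifting the index in the last term, we obtain
\begin{equation}\label{identity}
\zeta_n=\zeta_0Q_{0,n}+\sum_{k=1}^n\pi(Q_k-\bar Q_k)Q_{k,n}+\rho_n+\sum_{k=1}^{n-1}\rho_k(Q_{k+1}-e^{-\lambda}S_\lambda)Q_{k+1,n}.
\end{equation}
We estimate each term in $\E\|\cdot\|_p$. By Lemma~\ref{contr}, the first is at most $Ce^{-c_1t_n}\E[V_p(\theta_0)]$. By Lemma~\ref{contr} and \eqref{trunc} with $i=2$, the second is at most $C\lambda^2\sum_ke^{-c_1t_{n-k}}\le C\lambda$. In the last sum write
\[
\rho_k(Q_{k+1}-e^{-\lambda}S_\lambda)=\rho_k(Q_{k+1}-S_\lambda)+(1-e^{-\lambda})\rho_kS_\lambda .
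\]
Apply Proposition~\ref{smooth} to the first part, and Lemma~\ref{contr} and \eqref{kappa} to the second, which has mass zero. The $k$-th summand is then at most $C\lambda\kappa_{n-k}\E\|\rho_k\|_{p+2\ell}$. Lemma~\ref{corr} now gives
\begin{equation}\label{conv}
\E\|\zeta_n\|_p\le Ce^{-c_1t_n}\E[V_p(\theta_0)]+C\err+\E\|D_n\|_p+C\lambda\sum_{k=1}^{n-1}\kappa_{n-k}\E\|D_k\|_{p+2\ell},
\end{equation}
and the theorem follows from \eqref{kappa}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Combine Theorem~\ref{main}, Lemma~\ref{Dlem}(ii), \eqref{wass} and the identity $\mathcal L(\theta_n)=\E[\mu_n]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{two}}]
The first inequality follows by letting $n\to\infty$ in \eqref{conv}. The comparison of $\cD_s$ with $\cD_0$ follows from Lemma~\ref{Dlem}(i) with $R=c^{-1}\log(e+1/\cD_0)$, or with $R\to\infty$ if $\cD_0=0$.

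For the converse let $s:=p-\ell$. From $\zeta_{k+1}=\zeta_kQ_{k+1}+\pi Q_{k+1}-\pi$ and \eqref{rho},
\[
\zeta_{k+1}-\rho_{k+1}=e^{-\lambda}(\zeta_k-\rho_k)S_\lambda+F_k,\qquad F_k:=\zeta_k(Q_{k+1}-e^{-\lambda}S_\lambda)+\pi(Q_{k+1}-\bar Q_{k+1}).
\]
Hence $\zeta_n-\rho_n=e^{-t_n}\zeta_0S_{t_n}+\sum_{j=1}^ne^{-t_{j-1}}F_{n-j}S_{t_{j-1}}$. Split
\[
Q_{k+1}-e^{-\lambda}S_\lambda=(Q_{k+1}-\bar Q_{k+1})+(\bar Q_{k+1}-S_\lambda)+(1-e^{-\lambda})S_\lambda .
\]
Then \eqref{trunc}, \eqref{shift1}, \eqref{heat} and $\E_k|\bar B_{k+1}|\le KV_\ell$ give
\[
\E\|F_kS_{t_{j-1}}\|_s\le C\lambda\big(1+t_j^{-1/2}\big)(1+t_j)^{s/2}\big(\E\|\zeta_k\|_p+\lambda\big).
\]
The sum over $j\ge1$ of $\lambda e^{-t_{j-1}}(1+t_j^{-1/2})(1+t_j)^{s/2}$ is at most $C$, and $\E\|\zeta_k\|_p$ is bounded in $k$ by \eqref{lyap}. Therefore $\limsup_n\E\|\rho_n\|_s\le C(\cE_p+\lambda)$. Lemma~\ref{corr} completes the proof.
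\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{weyl}}]
Clearly (a) implies (b). We shall use the bound $\E|\Xi_j(\phi)|\le C\|\nabla\phi\|_\infty$.

Assume (b). Since $\E|\pi(\langle B_j-h,\nabla\phi\rangle)-\Xi_j(\phi)|\le C_\phi\sqrt\lambda$, Lemma~\ref{test} provides $k_0=k_0(\lambda)$ such that
\[
\E\Big|\frac1T\sum_{j=k+1}^{k+T}\Xi_j(\phi)\Big|\le C_\phi'(\cE_0+\sqrt\lambda)\qquad\text{for all }k\ge k_0 .
\]
Every interval of integers is a disjoint union of such blocks and at most $k_0+T$ further indices. Thus $\limsup_mA_m(\phi)\le C_\phi'(\cE_0+\sqrt\lambda)$. Letting $\lambda\to0$ gives (c).

Assume (c). By approximation it holds for all Schwartz functions. By Theorem~\ref{two} it suffices to show that $\sup_n\E\|D_n\|_0\to0$ as $\lambda\to0$. Fix $\delta\in(0,1)$. By \eqref{heat}, the terms of \eqref{disc} with $t_j\notin[\delta,1/\delta]$ contribute at most $C\sqrt\delta$. The sum of the other terms, evaluated at $y\in\R^d$, is
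\[
D_n'(y)=-\lambda e^\lambda\sum_{j\le n,\ \delta\le t_j\le1/\delta}\Xi_{n+1-j}(\psi_{t_j}),\qquad\psi_t:=e^{-t}\varphi_t(y-\cdot).
\]
Divide $[\delta,1/\delta]$ into $I$ equal intervals with left endpoints $s_1,\dots,s_I$, and on the $i$-th interval replace $\psi_{t_j}$ by $\psi_{s_i}$. The map $t\mapsto\nabla\psi_t$ is Lipschitz on $[\delta,1/\delta]$ in the supremum norm, so
\[
\sup_n\E|D_n'(y)|\le\frac{C_\delta}I+e\sum_{i=1}^I\ \max_{m\le1/(\delta\lambda)}\lambda mA_m(\psi_{s_i}).
\]
Each maximum tends to zero with $\lambda$, and $I$ is arbitrary. Hence the left-hand side tends to zero for every $y$. It is dominated by the integrable function $C_\delta(\sup_{\delta\le t\le1/\delta}|\nabla\varphi_t|)*(V_\ell\pi)$. Therefore $\limsup_{\lambda\to0}\sup_n\E\|D_n\|_0\le C\sqrt\delta$, and (a) follows.

For the last assertion, Lemma~\ref{test} and Jensen's inequality give
\[
\sqrt\lambda\,\Big|\int\frac{|\theta|^{2r}}{1+\sqrt\lambda|\theta|^{2r}}\langle h,\nabla\phi\rangle\,\rmd\pi\Big|\le C_\phi(\cE_0+\lambda).
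\]
It remains to find $\phi$ with $\int|\theta|^{2r}\langle h,\nabla\phi\rangle\,\rmd\pi\ne0$. Cutting off and mollifying $u$ produces $\phi_i\in C_c^\infty(\R^d)$ with $\nabla\phi_i\to h$ in $L^2(\pi)$. The corresponding integrals converge to $\int|\theta|^{2r}|h|^2\,\rmd\pi$, which is positive by Assumption~\ref{A1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{risk}}]
As in \cite{RRT}, we compare with $\pi(u)$. By \eqref{tails}, $\E[u(\theta_n)]-\pi(u)\le K\,\E\|\zeta_n\|_p$. The function $\Phi(\beta):=\log\int e^{-\beta(u-\inf u)}\,\rmd\theta$ is convex, so
\[
\pi(u)-\inf u=-\Phi'(\beta)\le\frac{\Phi(1/2)-\Phi(\beta)}{\beta-1/2}.
\]
In the rest of this proof $C$ does not depend on $\beta$. By \eqref{tails}, $\Phi(1/2)\le C$ and $u$ has a minimizer of norm at most $C$. Since $u$ is $C$-Lipschitz on the ball of radius $1/\beta$ around that minimizer, $\Phi(\beta)\ge-d\log\beta-C$. Finally, $(\beta-1/2)^{-1}\le\beta^{-1}+\beta^{-2}$ for $\beta\ge1$. This proves the first bound, and the second follows from Corollary~\ref{cor}.
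\end{proof}

\section{Proof of results in Section~\ref{app}}\label{appproof}

\begin{proof}[\textbf{Proof of Proposition~\ref{partial}}]
Put $g_t:=e^{-t}\varphi_t$ and $\Sigma_m:=\sum_{j=1}^{m\wedge n}\Xi_{n+1-j}$. Summation by parts in \eqref{disc} gives
\begin{equation}\label{abel}
D_n=\lambda e^\lambda\sum_{m\ge1}\nabla\cdot\big(\Sigma_m*(g_{t_m}-g_{t_{m+1}})\big).
\end{equation}
Since $\partial_tg_t=\beta^{-1}\Delta g_t-g_t$, it follows from \eqref{heat} that
\begin{equation}\label{gdiff}
\|\partial^i(g_{t_m}-g_{t_{m+1}})\|_s\le C\lambda\,t_m^{-1-i/2}e^{-t_m/2},\qquad i\in\{0,1\}.
\end{equation}
Put the derivative in \eqref{abel} on $g$, and use \eqref{gdiff} with $i=1$ together with $\E\|\Sigma_m\|_s\le M_m$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{relu}}]
Fix $i$ and write $H(\theta,x_i)=G(\theta)+\eta\theta|\theta|^{2r}$. An activation pattern assigns to each hidden unit either the identity or the zero map. For a fixed pattern, the pre-activations and the output are polynomials in $\theta$ of degree at most $L$. Let $\mathcal P$ be the finite family of these polynomials over all patterns. Working layer by layer, one sees that their signs at $\theta$ determine the actual pattern at $\theta$.

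On the set where the actual pattern is a given one, the squared loss equals a polynomial of degree at most $2L$, and $G$ is the gradient of that polynomial. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree. Hence $H(\cdot,x_i)=\nabla U(\cdot,x_i)$ and $h=N^{-1}\sum_iH(\cdot,x_i)$ almost everywhere. Moreover $|G|\le CV_{2L-1}$ with $2L-1<\ell$. This gives \eqref{path} with $a=\eta/2$, and Assumptions~\ref{A1} and~\ref{A2}.

On a line parallel to a coordinate axis, each member of $\mathcal P$ vanishes identically or has at most $L$ zeros. So on that line $G$ is polynomial between at most $L|\mathcal P|$ break points, and its variation within the unit cube centred at $\theta$ is at most $CV_{2L-1}(\theta)$. By Fubini's theorem, the distributional derivatives of $G$ are measures of mass at most $CV_{2L-1}(\theta)$ on the open cube. Since $\pi$ is locally Lipschitz with $\pi+|\nabla\pi|\le Ce^{-c|\theta|^2}$, the product rule gives
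\begin{equation}\label{bv}
\|\partial^1(H(\cdot,x_i)\pi)\|_s\le C\qquad\text{for each }s\ge0 .
\end{equation}
Averaging over $i$ gives Assumption~\ref{A4}.

Part (i) is Corollary~\ref{cor} with $\Gamma\le2$. For an ordering by epochs, the $\Xi_j$ sum to zero over each epoch. Hence Proposition~\ref{partial} applies with $M_m=C\min\{m,N\}$ and gives $\|D_n\|_s\le C\sqrt{N\lambda}$. By Theorem~\ref{main} and Remark~\ref{pathrem}, this proves (ii). By \eqref{bv} we also have $\|\nabla\cdot\Sigma_m\|_s\le CN$. Putting the derivative in \eqref{abel} on $\Sigma_m$ and using \eqref{gdiff} with $i=0$, we get
\[
\|D_n\|_s\le CN\lambda\sum_{m\ge1}m^{-1}e^{-\lambda m/2}\le CN\lambda\log(e/\lambda).
\]
Theorem~\ref{main} with $\err=\tau+\lambda\log(e/\lambda)$ proves (iii).

For (iv), choose $i$ such that $H(\cdot,x_i)\ne h$ on a set of positive measure. Cutting off and mollifying $U(\cdot,x_i)-u$, we find $\phi\in C_c^\infty(\R^d)$ with $\pi(\langle H(\cdot,x_i)-h,\nabla\phi\rangle)\ne0$. Thus the centred variable $\Xi_1(\phi)$ has positive variance. The variables $Y_j:=\pi(\langle B_j-h,\nabla\phi\rangle)$ are i.i.d., uniformly bounded, and tend to $\Xi_j(\phi)$ as $\lambda\to0$. Let $\bar Y$ be the mean of $T$ of them and $Z:=\bar Y-\E\bar Y$. For small $\lambda$, with constants depending on $\phi$ and the data, $\E Z^2\ge c/T$ and $\E Z^4\le C/T^2$. By H\"older's inequality,
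\[
2\,\E|\bar Y|\ge\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\sqrt\lambda .
\]
Lemma~\ref{test} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{art}}]
The stream is bounded, so \eqref{path} holds, and $\Xi_j=X_j\pi$. We have
\[
\sum_{j=k+1}^{k+m}X_j=\sum_{i\ge0}a_i(m)\cos\Big(2^{-i}\Big(k+\frac{m+1}2\Big)\Big),\qquad a_i(m):=2^{-\alpha i}\,\frac{\sin(2^{-i-1}m)}{\sin(2^{-i-1})}.
\]
Since $|a_i(m)|\le2^{-\alpha i}\min\{m,2^{i+2}\}$, these sums are $O(m^{1-\alpha})$ uniformly in $k$. Proposition~\ref{partial} and Theorem~\ref{main} give the upper bound.

The series converges uniformly in $k$, and its frequencies are distinct points of $(0,1]$. Taking Ces\`aro means in $k$ against one frequency shows that the upper limit of its absolute value is at least $|a_i(m)|/2$, for every $i$. For $m=T$ and $2^i\le T<2^{i+1}$ we have $a_i(T)\ge\sin(1/2)\,T^{1-\alpha}$. Choose $\phi$ with $\pi(\phi')\ne0$. Since $\pi((B_j-h)\phi')=X_j\pi(\phi')+O(\sqrt\lambda)$, Lemma~\ref{test} gives $c\lambda^\alpha\le C(\cE_0+\sqrt\lambda)$. The lower bound follows because $\alpha<1/2$.
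\end{proof}

\appendix
\section{Proof of auxiliary results}\label{aux}

\begin{proof}[\textbf{Proof of Lemma~\ref{drift}}]
Fix $\theta$, and write $B:=B_{k+1}(\theta)$, $V_s:=V_s(\theta)$ and $\chi:=\lambda V_{2r}/(1+\tau|\theta|^{2r})$. Since $(1+|\theta|^{2r})/2\le V_{2r}\le2^r(1+|\theta|^{2r})$, we have $\lambda/2\le\chi\le2^r\lambda/\tau$. By Assumption~\ref{A2}, \eqref{step} and $a\le K$,
\begin{equation}\label{size}
(\E_k|\lambda B|^p)^{1/p}\le K\chi V_1\le\min\{\lambda KV_\ell,\ V_1/32\}.
\end{equation}
The Hessian of $V_p$ has norm at most $p(p-1)V_{p-2}$, and $V_1$ is $1$-Lipschitz. Hence, with $c_p:=2^{p-3}p(p-1)$,
\[
V_p(\theta+z)\le V_p+pV_{p-2}\langle\theta,z\rangle+c_p\big(V_{p-2}|z|^2+|z|^p\big).
\]
Take $z=-\lambda B+\sqrt{2\lambda/\beta}\,\xi_{k+1}$. From $|\theta|^{2r+2}\ge2^{-r}V_{2r+2}-1$, Assumption~\ref{A2} and \eqref{size},
\[
\E_k\langle\theta,z\rangle\le-2^{-r}a\chi V_2+(a+b)\lambda,\qquad\E_k\big[V_{p-2}|z|^2+|z|^p\big]\le2^pK^2\chi^2V_p+C\lambda V_{p-2}.
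\]
By \eqref{step}, $2^pc_pK^2\chi\le2^{-r-1}pa$. Therefore
\[
\E_k[Q_{k+1}V_p(\theta)]\le(1-2^{-r-2}pa\lambda)V_p+C\lambda V_{p-2}\le(1-c_0\lambda)V_p+C\lambda,
\]
where $c_0:=\min\{1,2^{-r-3}pa\}$. Iteration with the tower property gives \eqref{lyap}.

Next, $\|\delta_\theta(Q_{k+1}-\bar Q_{k+1})\|_s\le C\1_{\{\lambda|B|>1\}}(V_s+|\lambda B|^s)$. With $s':=\max\{s,i\}\le p$, this is at most $C(V_s|\lambda B|^i+|\lambda B|^{s'})$. By \eqref{size}, $\E_k|\lambda B|^i\le(\lambda KV_\ell)^i$ and $\E_k|\lambda B|^{s'}\le(\lambda KV_\ell)^iV_{s'-i}$. Since $s'-i\le s$, this proves \eqref{trunc}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{contr}}]
Let $P:=Q_{k,k+T}$, let $g_y>0$ be the density of $\delta_yP$, and let $g:=\varphi_{t_T}$. We first bound the overlap $O(y,z):=\int\min\{g_y,g_z\}$ from below.

The Gaussian walk $Z_j:=(1-j/T)y+\sqrt{2\lambda/\beta}\sum_{i\le j}\xi_i$ starts at $y$, and $Z_T$ has density $g$. With the data fixed, compare its path law with that of the algorithm started from $y$ at time $k$. The chain rule and the data processing inequality for relative entropy give
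\[
\int g\log\frac g{g_y}\le J_y:=\frac{\beta\lambda}4\sum_{j=0}^{T-1}\E\big[|B_{k+j+1}(Z_j)-y/t_T|^2\,\big|\,\cG_\infty\big].
\]
The walk is independent of the data, so $\E_kJ_y\le CV_{2\ell}(y)$ by Assumption~\ref{A2}. Since $\int g\log^+(g_y/g)\le1$, we have $\int g\log^+(g/g_y)\le J_y+1$. Two applications of Jensen's inequality yield
\begin{equation}\label{overlap}
\E_kO(y,z)\ge\E_k\exp\Big(-\int g\log^+\frac g{g_y}-\int g\log^+\frac g{g_z}\Big)\ge e^{-2-CV_{2\ell}(y)-CV_{2\ell}(z)}.
\end{equation}

We now argue as in \cite{HM}. Let $\gamma:=e^{-c_0}$, $R:=4M/(1-\gamma)$ and $v:=V_p(y)+V_p(z)$. By \eqref{overlap} there is $\alpha_0\in(0,1)$ with $\E_kO(y,z)\ge\alpha_0$ whenever $v\le R$. Put $\epsilon:=\alpha_0/(2M)$ and $\|\nu\|_*:=\|\nu\|_0+\epsilon\|\nu\|_p$. By \eqref{lyap},
\[
\E_k\|(\delta_y-\delta_z)P\|_*\le2-2\,\E_kO(y,z)+\epsilon(\gamma v+2M)\le
\begin{cases}2-\alpha_0+\epsilon\gamma v,&v\le R,\\2+\epsilon v(1+\gamma)/2,&v>R.\end{cases}
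\]
In both cases this is at most $\bar\gamma(2+\epsilon v)$ for a constant $\bar\gamma<1$. Integrating against $\nu^+(\rmd y)\nu^-(\rmd z)/\nu^+(\R^d)$ gives $\E_k\|\nu P\|_*\le\bar\gamma\|\nu\|_*$. Iterate this over the $\lfloor m/T\rfloor\ge t_m/2-1$ complete blocks, and use \eqref{lyap} for the remaining steps.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{smooth}}]
Let $\Lambda_m\in[0,\infty]$ be the least number such that
\begin{equation}\label{Lam}
\E_k\|(\delta_{y+z}-\delta_y)S_\lambda Q_{k,k+m}\|_p\le\Lambda_m\kappa_{m+1}|z|\,V_{p+\ell}(y)\quad\text{almost surely}
\end{equation}
for all $k\ge0$, all $y\in\R^d$ and all $\cG_k$-measurable $z$ with $|z|\le1$. Write
\[
\delta_\theta(Q_{k+1}-S_\lambda)=(\delta_{\theta-\lambda\bar B_{k+1}(\theta)}-\delta_\theta)S_\lambda+\delta_\theta(Q_{k+1}-\bar Q_{k+1}).
\]
Condition on $\cG_{k+1}$, and apply \eqref{Lam} to the first term and Lemma~\ref{contr} to the second. Then condition on $\cG_k$, using \eqref{size}, \eqref{trunc} with $i=1$, and \eqref{kappa}. After integration against $|\nu|$ we obtain
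\begin{equation}\label{boot}
\E_k\|\nu(Q_{k+1}-S_\lambda)Q_{k+1,k+1+m}\|_p\le C(1+\Lambda_m)\lambda\kappa_{m+1}\|\nu\|_{p+2\ell}.
\end{equation}
It therefore suffices to show that $\sup_m\Lambda_m\le C$.

Let $\sigma_j:=(\delta_{y+z}-\delta_y)S_{t_j}$. For $0\le J\le m$, telescoping gives
\begin{equation}\label{duh}
\sigma_1Q_{k,k+m}=\sigma_{J+1}Q_{k+J,k+m}+\sum_{j=1}^J\sigma_j(Q_{k+j}-S_\lambda)Q_{k+j,k+m}.
\end{equation}
The weight in \eqref{boot} exceeds that in \eqref{Lam} by a factor $V_\ell$. We recover this factor by letting $J$ depend on $y$. For $\delta\in(0,1]$ take
\[
J:=\min\big\{\lfloor m/2\rfloor,\ \lfloor\delta/(\lambda V_{2\ell}(y))\rfloor\big\}.
\]
Then
\[
t_J\le\delta/V_{2\ell}(y)\le1,\qquad t_{J+1}^{-1/2}\le\sqrt2\,t_{m+1}^{-1/2}+\delta^{-1/2}V_\ell(y).
\]
By Lemma~\ref{contr}, \eqref{shift1} and \eqref{kappa}, the first term in \eqref{duh} satisfies
\[
\E_k\|\sigma_{J+1}Q_{k+J,k+m}\|_p\le Ce^{-c_1t_m}t_{J+1}^{-1/2}|z|V_p(y)\le C\delta^{-1/2}\kappa_{m+1}|z|V_{p+\ell}(y).
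\]
For $1\le j\le J$ we have $\kappa_{m-j+1}\le C\kappa_{m+1}$, because $j\le m/2$ and $t_j\le1$. So by \eqref{boot} and \eqref{shift1}, the $j$-th summand in \eqref{duh} is bounded in $\E_k\|\cdot\|_p$ by
\[
C(1+\Lambda_{m-j})\,\lambda t_j^{-1/2}\kappa_{m+1}|z|V_{p+2\ell}(y).
\]
Since $\sum_{j\le J}\lambda t_j^{-1/2}\le2\sqrt{t_J}\le2\sqrt\delta/V_\ell(y)$, we conclude that
\[
\Lambda_m\le C\delta^{-1/2}+C\sqrt\delta\,\Big(1+\max_{i<m}\Lambda_i\Big).
\]
Here $C$ does not depend on $\delta$, and the maximum is zero for $m=0$. Fix $\delta$ with $C\sqrt\delta\le1/2$. By induction, $\Lambda_m\le2C\delta^{-1/2}+1$ for all $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{corr}}]
By \eqref{rho}, $\rho_n=\sum_{j=1}^ne^{-t_{j-1}}R_{n+1-j}S_{t_{j-1}}$. Since $\nabla\pi=-\beta h\pi$ weakly, we have $\partial_t(\pi S_t)=-\nabla\cdot((h\pi)S_t)$. Consequently
\[
R_kS_{t_{j-1}}-\lambda\nabla\cdot(\Xi_kS_{t_j})=I_1+I_2+I_3,
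\]
where
\begin{align*}
I_1&:=\int(\delta_{\theta-\lambda\bar B_k(\theta)}-\delta_\theta)S_{t_j}\,\pi(\rmd\theta)-\lambda\nabla\cdot\big((\bar B_k\pi)S_{t_j}\big),\\
I_2&:=\lambda\nabla\cdot\big(((\bar B_k-H(\cdot,X_k))\pi)S_{t_j}\big),\\
I_3&:=\int_{t_{j-1}}^{t_j}\nabla\cdot\big((h\pi)S_{t_j}-(h\pi)S_t\big)\,\rmd t .
\end{align*}
Put $w_j:=(1+t_j)^{s/2}$. By \eqref{shift2}, $\E\|I_1\|_s\le C\lambda^2t_j^{-1}w_j$. With $H=H(\theta,X_k)$ we have $|\bar B_k(\theta)-H|\le\tau|\theta|^{2r}|H|+\lambda|H|^2$. As $\lambda\le\tau$, \eqref{heat} gives $\E\|I_2\|_s\le C\lambda\tau t_j^{-1/2}w_j$.

Let $\iota:=1$ if Assumption~\ref{A4} is used, and $\iota:=0$ otherwise. By \eqref{heat}, with one derivative placed on $h\pi$ when $\iota=1$,
\[
\|\partial^i((h\pi)S_t)\|_s\le Ct^{-(i-\iota)/2}(1+t)^{s/2},\qquad i\in\{1,3\}.
\]
For $j=1$ we use this with $i=1$. For $j\ge2$ we use it with $i=3$, together with the heat equation and $t_{j-1}\ge t_j/2$. In both cases $\|I_3\|_s\le C\lambda^2t_j^{-(3-\iota)/2}w_j$. Since $e^{-t_{j-1}}w_j\le Ce^{-t_j/2}$,
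\[
\E\|\rho_n-D_n\|_s\le C\sum_{j\ge1}e^{-\lambda j/2}\Big(\frac\lambda j+\frac{\tau\sqrt\lambda}{\sqrt j}+\frac{\lambda^{(1+\iota)/2}}{j^{(3-\iota)/2}}\Big).
\]
The first two terms sum to at most $C\lambda\log(e/\lambda)+C\tau$. The third sums to at most $C\sqrt\lambda$ if $\iota=0$, and to at most $C\lambda\log(e/\lambda)$ if $\iota=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Dlem}}]
(i) Let $c':=\sqrt\beta/2$. The inequality $c'|y|\le\beta|y|^2/(8t)+t/2$ gives $\int e^{c'|y|}|\nabla\varphi_t(y)|\,\rmd y\le Ct^{-1/2}e^{t/2}$. Also $\E\int e^{c'|\theta|}|\Xi_k|\,\rmd\theta\le C$. Hence
\[
\E\int e^{c'|\theta|}|D_n|\,\rmd\theta\le C\lambda\sum_{j\ge1}t_j^{-1/2}e^{-t_j/2}\le C .
\]
This gives $\E\|D_n\|_s\le C$. Splitting the integral defining $\|D_n\|_s$ at $|\theta|=R$ gives the other bound, with $c=c'/2$.

(ii) Let $v\in\R^d$ with $|v|^2=\beta/2$, and let $z:=\omega+\mathrm iv$ with $\omega\in\R^d$. Write $\hat f(z):=\int e^{-\mathrm iz\cdot\theta}f(\theta)\,\rmd\theta$, where the dot product is bilinear. This is the Fourier transform of $e^{v\cdot\theta}f$ at $\omega$. By \eqref{disc},
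\[
\hat D_n(z)=\lambda e^\lambda\sum_{j=1}^ne^{-t_j(1+z\cdot z/\beta)}\ \mathrm iz\cdot\hat\Xi_{n+1-j}(z),\qquad\operatorname{Re}\Big(1+\frac{z\cdot z}\beta\Big)=\frac{|z|^2}\beta .
\]
For fixed $z$, the variable $z\cdot\hat\Xi_k(z)$ is a centred square integrable function of $X_k$, the same for all $k$. Applying Assumption~\ref{A3} to real and imaginary parts, we get
\[
\E|\hat D_n(z)|^2\le2\Gamma e^2\lambda^2|z|^2\,\E|\hat\Xi_1(z)|^2\sum_{j\ge1}e^{-2\lambda j|z|^2/\beta}\le e^2\beta\,\Gamma\lambda\,\E|\hat\Xi_1(z)|^2 .
\]
The factor $|z|^2$ has cancelled, so no regularity of $H$ is needed. By Plancherel's theorem,
\[
\E\int e^{2v\cdot\theta}|D_n|^2\,\rmd\theta\le e^2\beta\,\Gamma\lambda\,\E\int e^{2v\cdot\theta}|\Xi_1|^2\,\rmd\theta\le C\Gamma\lambda .
\]
Sum over the $2d$ choices of $v$ on the coordinate axes. For these, $\sum_ve^{2v\cdot\theta}\ge e^{\sqrt{2\beta/d}\,|\theta|}$, and the Cauchy--Schwarz inequality completes the proof.
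\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{test}}]
In this proof constants may depend on $\phi$. Let $\phi$ be supported in $\{|\theta|\le R\}$ with $R\ge1$. We have $Q_j\phi(\theta)=(\phi*\varphi_\lambda)(\theta-\lambda B_j(\theta))$ and $\|\phi*\varphi_\lambda-\phi\|_\infty\le C\lambda$.

If $|\theta|\le2R$, then $\E_{j-1}|\phi(\theta-\lambda B_j(\theta))-\phi(\theta)|\le C\lambda$. If $|\theta|>2R$, this difference vanishes unless $\lambda|B_j(\theta)|\ge|\theta|/2$. When $\tau=\sqrt\lambda$, that event has conditional probability at most $C\chi^2\le C\lambda$, by \eqref{size}. Under \eqref{path} it cannot occur, since then $\lambda|B_j|\le V_1/32$. Thus $\E_{j-1}|Q_j\phi(\theta)-\phi(\theta)|\le C\lambda$ for all $\theta$, and
\[
\E|\zeta_{j-1}(Q_j\phi-\phi)|\le C\lambda\,\E\|\zeta_{j-1}\|_0 .
\]
By Taylor's formula, $|Q_j\phi-\phi-\lambda\beta^{-1}\Delta\phi+\lambda\langle B_j,\nabla\phi\rangle|\le C\lambda^2(1+|B_j|^2)$. Integration by parts gives $\pi(\beta^{-1}\Delta\phi)=\pi(\langle h,\nabla\phi\rangle)$. Hence
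\[
\E\big|\pi(Q_j\phi-\phi)+\lambda\pi(\langle B_j-h,\nabla\phi\rangle)\big|\le C\lambda^2 .
\]
Now sum the identity $\zeta_j(\phi)-\zeta_{j-1}(\phi)=\zeta_{j-1}(Q_j\phi-\phi)+\pi(Q_j\phi-\phi)$ over $k<j\le k+T$. Since $1\le\lambda T\le2$,
\[
\E\Big|\frac1T\sum_{j=k+1}^{k+T}\pi(\langle B_j-h,\nabla\phi\rangle)\Big|\le C\Big(\lambda+\max_{k\le j\le k+T}\E\|\zeta_j\|_0\Big).
\]
The lemma follows on letting $k\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BJ} O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354, 2020.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{CKRS} H. N. Chau, C. Kumar, M. R\'asonyi and S. Sabanis. On fixed gain recursive estimators with discontinuity in the parameters. arXiv:1609.05166, 2016.
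\bibitem{CMRSZ} N. H. Chau, \'E. Moulines, M. R\'asonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully non-convex case. arXiv:1905.13142, 2019.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, 2011.
\bibitem{HJK} M. Hutzenthaler, A. Jentzen and P. E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467, 2011.
\bibitem{LW} L. Li and Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304, 2022.
\bibitem{LNSZ} D.-Y. Lim, A. Neufeld, S. Sabanis and Y. Zhang. Non-asymptotic estimates for TUSLA algorithm for non-convex learning with applications to neural networks with ReLU activation function. arXiv:2107.08649, 2021.
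\bibitem{LNSZ2} D.-Y. Lim, A. Neufeld, S. Sabanis and Y. Zhang. Langevin dynamics based algorithm e-TH$\varepsilon$O POULA for stochastic optimization problems with discontinuous stochastic gradient. arXiv:2210.13193, 2022.
\bibitem{LLRS} A. Lovas, I. Lytras, M. R\'asonyi and S. Sabanis. Taming neural networks with TUSLA: nonconvex learning via adaptive stochastic gradient Langevin algorithms. \emph{SIAM J. Math. Data Sci.}, 5, 2023.
\bibitem{LR} A. Lovas and M. R\'asonyi. Markov chains in random environment with applications in queueing theory and machine learning. arXiv:1911.04377, 2019.
\bibitem{LMS} I. Lytras, N. Makras and S. Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283, 2026.
\bibitem{PW} D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651, 2026.
\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. In \emph{Conference on Learning Theory}, 2017.
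\bibitem{RT} M. R\'asonyi and K. Tikosi. On the stability of the stochastic gradient Langevin algorithm with dependent data stream. arXiv:2105.01422, 2021.
\bibitem{SW} L. Shaw and P. A. Whalley. Random reshuffling for stochastic gradient Langevin dynamics. arXiv:2501.16055, 2025.
\bibitem{V} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{WT} M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. In \emph{International Conference on Machine Learning}, 2011.
\bibitem{ZC} Y. Zhou and Z. Chen. RELTA-SGLD: relative-growth localized taming for nonconvex stochastic-gradient Langevin learning. arXiv:2607.19544, 2026.
\end{thebibliography}

\end{document}
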